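\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\bf The Sharpest Confidence Bounds on Ultimate Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately an ultimate record can be estimated from heterogeneous data. Every athlete has an unknown distribution of his or her own, and only the tail of the average distribution is modeled. For the endpoint and the extreme value index we find the exact local asymptotic minimax variance and the sharpest valid confidence bound. The optimal variance is the classical likelihood variance times an explicit functional of the tail heterogeneity function. It is attained by averaging likelihood estimates over thresholds, with weights given by the law of the maximum of a random walk. Under strong heterogeneity, where the known limit theorems degenerate, we find the optimal rate of convergence and its constant. This rate is faster than the classical one and is attained by weighted least squares. At the parameter values reported for the 100-meter dash, the asymptotic margin of the confidence bound shrinks by about 40\% or more.
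\end{abstract}

\noindent{\it Keywords:} Efficiency; endpoint estimation; extreme value statistics; heterogeneous data; random walk.

\section{Introduction}

In extreme value statistics an ultimate sports record is the endpoint of a distribution; see Einmahl and Magnus (2008). Einmahl and He (2025) take into account that athletes differ, so that only their average distribution can be expected to have a regular tail. This heterogeneity lowers the variance of the endpoint estimator. The reduction is governed by a function $\lambda$, which they estimate from repeated performances. Their aim is a confidence bound close to the ultimate record. We ask how close such a bound can be.

The existing theory does not say. Einmahl and He (2023), He and Einmahl (2024) and Daouia, Hachem and Stupfler (2026) derive limit distributions for estimators that were designed for i.i.d.\ data. Closest to our question, He and Einmahl (2024) improve the Hill estimator by combining it optimally with the moment estimator. Lower bounds are available for i.i.d.\ data (Drees, 2001), but we know of none in this heterogeneous model. It has as many unknown distributions as athletes, tied together only through their average, and a procedure may use the athletes' names.

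We give an exact answer. If $\lambda(1)<1$, a heterogeneous sample with $k$ tail observations is worth $k/G$ homogeneous ones, for an explicit $G\le1-\lambda(1)$. We construct an estimator that achieves this without knowing $\lambda$. Maximum likelihood for the generalized Pareto distribution does not achieve it unless $\lambda$ is constant on $(0,1]$. In the case $\lambda(1)=1$ the known asymptotic variances vanish. There we show that the optimal error is an explicit constant times $\kappa_n/\sqrt k$, where $\kappa_n\to0$ measures the spread of a single athlete's performances. In both cases the lower bound holds at every configuration of athletes and for all procedures.

Several ingredients are classical. Averaging over thresholds goes back to Cs\"org\H{o}, Deheuvels and Mason (1985) and Resnick and St\u{a}ric\u{a} (1997), and least squares on quantile plots appears in Kratz and Resnick (1996). Our weights come from the Wiener--Hopf factorization of Spitzer (1956), and $G$ is a geometric mean as in the Szeg\H{o}--Kolmogorov prediction formula (Grenander and Szeg\H{o}, 1958).

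Section 2 describes the model and Section 3 the estimators. Section 4 states the results and evaluates them for the 100 meters. Section 5 concludes. All proofs are in the Appendix.

\section{The Heterogeneous Data Model}

Let $X_1,\dots,X_n$ be independent speeds, whose distributions may depend on $n$. Athlete $\ell$ contributes $m_\ell\ge1$ identically distributed ones, with $\max_\ell m_\ell=O(1)$. The average distribution function $F_n$ is continuous and has right endpoint $x_n^*$. Put
\[
V_i=n(1-F_n(X_i)),\qquad Q_n(v)=\inf\{x:n(1-F_n(x))\le v\},
\]
so that $X_i=Q_n(V_i)$ almost surely. Write $p_i(v)=P(V_i\le v)$ and $N(v)=\#\{i:V_i\le v\}$. Then $\E N(v)=v$ for $v\le n$, and
\[
C_n(v,w):=\cov(N(v),N(w))=\sum_{i=1}^np_i(v\wedge w)\{1-p_i(v\vee w)\}\ge0 .
\]
Fix an intermediate sequence $k$, that is, $k\to\infty$ and $k/n\to0$. Fix also $\delta=\delta(n)\to0$ with $\delta\ge k^{-1/2}$. Let $\iota$ denote the unit mass at $0$. We assume one of two conditions on the heterogeneity.

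\begin{itemize}
\item[(A1)] \emph{Moderate heterogeneity.} There is a function $R$ such that
\[
\frac1j\sum_{i=1}^np_i(jx)p_i(jy)\to R(x,y),\qquad x,y>0,
\]
for every intermediate sequence $j$, and $\lambda(u):=R(1,1/u)$ has $\lambda(1)<1$. In this case we put $\kappa_n=1$.
\item[(A2)] \emph{Strong heterogeneity.} There is $\kappa_n\to0$, with $\kappa_n\ge k^{-1/10}$, such that for every $K$ and every sequence $v\in[\delta k/K,Kk]$ the finite measures
\[
\nu_{n,v}(dt)=\frac{C_n(v,ve^t)}{v\kappa_n^2}\,dt
\]
converge weakly to $\iota$.
\end{itemize}
The limit in (A1) is the one assumed by Einmahl and He (2025). In (A2), the total mass of $C_n(v,ve^t)\,dt$ is $\sum_i\cov(\one[V_i>v],\log V_i)$, so $\kappa_n$ is the typical standard deviation of the log-rank of a top athlete. Since $C_n(v,\cdot)$ is $1$-Lipschitz, (A2) forces $C_n(k,k)/k\to0$, which corresponds to $\lambda(1)=1$.

Next we require a generalized Pareto tail for $F_n$, with negligible bias. Let $q_\gamma(s)=(s^{-\gamma}-1)/\gamma$ and $I_K=[\delta/K,\,1+Kk^{-1/4}]$.

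\begin{itemize}
\item[(B)] There are $a_n>0$, $b_n$ and $\gamma_n\to\gamma>-1/2$ such that, for every $K$, uniformly on $I_K$,
\[
\sqrt k\,s^{\gamma_n+1}\Big(\frac{Q_n(ks)-b_n}{a_n}-q_{\gamma_n}(s)\Big)=o(\kappa_n\sqrt s).
\]
\end{itemize}
For instance, (B) holds if $F_n=F$ satisfies the usual second-order condition with $\sqrt kA(n/k)=o(\kappa_n)$ (de Haan and Ferreira, 2006, Theorem 2.3.6). Nothing is assumed about $F_n$ further down.

We treat three problems at once. Each has a target $\tau_n$, a scale $c_n$, an exponent $\beta$ and a classical likelihood variance $\sigma_0^2$:
\begin{center}
\begin{tabular}{llcccc}\hline
Problem & Range & $\tau_n$ & $c_n$ & $\beta$ & $\sigma_0^2$\\\hline
(E) endpoint & $-1/2<\gamma<0$ & $x_n^*$ & $a_n$ & $\gamma$ & $(1+\gamma)^2(1+2\gamma)/\gamma^4$\\
(I) index & $\gamma>-1/2$ & $\gamma_n$ & $1$ & $0$ & $(1+\gamma)^2$\\
(P) Pareto index & $\gamma>0$ & $\gamma_n$ & $1$ & $0$ & $\gamma^2$\\\hline
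\end{tabular}
\end{center}
In (E), condition (B) includes the requirement $x_n^*=b_n-a_n/\gamma_n+o(a_n\kappa_n/\sqrt k)$. In (P), the setting of the Hill estimator, it includes $b_n=a_n/\gamma_n$.

\section{Methodology}

\subsection{Likelihood Estimates at Every Threshold}

Let $Y(s)$ be the $\lceil ks\rceil$-th largest observation. We start from preliminary estimators with
\begin{equation}\label{prelim}
\widetilde\vartheta:=\sqrt k\,\big(\widetilde\gamma-\gamma_n,\ \widetilde a/a_n-1,\ (\widetilde b-b_n)/a_n\big)^\top=O_P(1),
\end{equation}
and with $\widetilde b=\widetilde a/\widetilde\gamma$ in (P). For example, solve $\widetilde b+\widetilde aq_{\widetilde\gamma}(s)=Y(s)$ at $s=1,1/2,1/4$, omitting $1/4$ in (P). Let $\widetilde\tau,\widetilde c,\widetilde\beta$ be the plug-in estimators; in (E), $\widetilde\tau=\widetilde b-\widetilde a/\widetilde\gamma$. The residuals of the quantile plot are
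\[
\widetilde W(s)=\sqrt k\,s^{\widetilde\gamma+1}\Big(\frac{Y(s)-\widetilde b}{\widetilde a}-q_{\widetilde\gamma}(s)\Big)\one[\delta\le s\le1].
\]

A local change $\vartheta$ of the parameters shifts these residuals by $-\vartheta^\top D_\gamma$, where $D_\gamma(s)=s^{\gamma+1}(\partial_\gamma q_\gamma(s),q_\gamma(s),1)^\top$. For $\gamma\ne0$,
\[
\vartheta^\top D_\gamma(s)=-\frac{\vartheta_1}{\gamma}s\log s+\Big(\frac{\vartheta_2}{\gamma}-\frac{\vartheta_1}{\gamma^2}\Big)s+\Big(\frac{\vartheta_1}{\gamma^2}-\frac{\vartheta_2}{\gamma}+\vartheta_3\Big)s^{1+\gamma},
\]
and $D_0(s)=s(\frac12\log^2s,-\log s,1)^\top$. Let $\cD=\cD_\gamma$ be the space of these functions, restricted in (P) to those without the term $s^{1+\gamma}$. Let $L=L_\gamma$ give the corresponding change of the target: the coefficient of $s^{1+\gamma}$ in (E), and $\vartheta_1$ in (I) and (P). By inspection, for $d\in\cD$ and $r>0$,
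\begin{equation}\label{dil}
d(r\,\cdot)\in\cD,\qquad L(d(r\,\cdot))=r^{1+\beta}L(d).
\end{equation}

Let $\psi$ be the unique element of $\{d':d\in\cD\}$ with $\int_0^1\psi d'=L(d)$ for all $d\in\cD$. This is the influence function of the maximum likelihood estimator; see Drees, Ferreira and de Haan (2004). In (E),
\[
\psi(s)=\frac{(1+2\gamma)(1+\gamma)^3}{\gamma^4}\Big(s^\gamma-\frac1{1+\gamma}-\frac{\gamma(1+\log s)}{(1+\gamma)^2}\Big).
\]
In all three problems a direct computation gives $\int_0^1\psi^2=\sigma_0^2$ and $\psi(1)^2=(1+2\beta)\sigma_0^2$. Write
\[
\Psi(w)=\Psi_\gamma(w)=\psi(1)w(1)-\int_0^1w(s)\psi'(s)\,ds,
\]
so that $\Psi=L$ on $\cD$. The one-step likelihood estimator based on the top $rk$ observations is
\[
\widehat\tau(r)=\widetilde\tau+\frac{\widetilde c}{\sqrt k}\,r^{-1-\widetilde\beta}\,\Psi_{\widetilde\gamma}\big(\widetilde W(r\,\cdot)\big),\qquad0<r\le1 .
\]

\subsection{Weights from a Random Walk}

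Let $\cM$ be the set of symmetric measures on $\mathbb R$ with $\int\cosh(t/2)\,\mu(dt)\le1$. Under (A1), Lemma \ref{white} gives a unique $\mu\in\cM$ with
\[
\lambda(u)=\lambda_\mu(u):=\int\min\big(e^{-t/2},e^{t/2}/u\big)\,\mu(dt),\qquad0<u\le1,
\]
and $\mu\ne\iota$. The measure $e^{-t/2}\mu(dt)$ describes the log-ratio of the ranks of two performances by the same top athlete. Define
\[
\Pi=\sum_{j\ge1}\frac{\mu^{*j}}j,\qquad H=\exp^*(\Pi_+):=\sum_{j\ge0}\frac{\Pi_+^{*j}}{j!},
\]
where $\Pi_+$ is half the image of $\Pi$ under $t\mapsto|t|$. With $z=\beta+1/2\in(0,1/2]$, put
\begin{equation}\label{G}
G=\exp\Big(-\sum_{j\ge1}\frac1j\int e^{-z|t|}\mu^{*j}(dt)\Big),\qquad\pi(dt)=\sqrt G\,e^{-zt}H(dt).
\end{equation}
Then $\pi$ is a probability measure on $[0,\infty)$. By Spitzer's identity it is the law of the overall maximum of a random walk that starts at $0$ and has step law $e^{-zt}\mu(dt)$, any missing mass killing the walk. If $\mu$ has no atoms, $\sqrt G$ is the probability that this walk never becomes positive. The proofs use only \eqref{G}.

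Let $\widehat\lambda(u)$ be any estimator that is consistent for each $u\in(0,1]$. If all $m_\ell\ge2$, the rank estimator of Einmahl and He (2025) qualifies, by their Lemma A.1. Without repeated records one can use
\begin{equation}\label{check}
\check\lambda(u)=1-\frac1{u\log(1/\delta)}\int_\delta^1\widetilde W(us)\widetilde W(s)\,\frac{ds}{s^2}.
\end{equation}
This adapts the logarithmic averaging of Drees (2003), and it converges slowly. Choose $\widehat\mu\in\cM$ to minimize $\int_0^1\min(1,|\lambda_\mu-\widehat\lambda|)\,du$ up to $1/n$. Compute $\widehat G$ and $\widehat\pi$ from $\widehat\mu$ and $\widetilde\beta$. Our estimator is
\[
\widehat\tau=\int\widehat\tau(e^{-t})\,\widehat\pi(dt).
\]
On events whose probability tends to zero, such as $\widehat\mu=\iota$, estimators may be defined arbitrarily.

\subsection{Least Squares under Strong Heterogeneity}

Under (A2) no weights need to be estimated. Let $\widehat d$ minimize $\int_\delta^1(\widetilde W(s)-d(s))^2s^{-2}ds$ over $d\in\cD_{\widetilde\gamma}$, and put
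\[
\widehat\tau_{\rm LS}=\widetilde\tau+\widetilde c\,L_{\widetilde\gamma}(\widehat d)/\sqrt k .
\]
To estimate $\kappa_n$, suppose all $m_\ell\ge2$. The descending rank of $X_i$ is $N(V_i)$. Let $y(s)=\log\min(\max(s,1/2),1)$, let $S_\ell^2$ be the unbiased sample variance of the values $y(N(V_i)/k)$ of athlete $\ell$, and put $\widehat\kappa^2=(2/k)\sum_\ell m_\ell S_\ell^2$.

\section{The Sharpest Confidence Bounds}

Throughout, let
\[
\sigma^2=G\sigma_0^2\quad\text{under (A1)},\qquad\sigma^2=(1+\beta)^2\sigma_0^2\quad\text{under (A2)}.
\]

\subsection{Averaging Reduces the Variance}

\begin{thm}\label{t1}
Assume {\rm(A1)} and {\rm(B)}. Then $\widehat G\xrightarrow{P}G$ and
\[
\sqrt k\,(\widehat\tau-\tau_n)/c_n\xrightarrow{d}N(0,\sigma^2).
\]
The likelihood estimator $\widehat\tau(1)$ has instead the asymptotic variance $G_{\rm ML}\sigma_0^2$, where $G_{\rm ML}=1-\int e^{-z|t|}\mu(dt)$. Moreover,
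\begin{equation}\label{ineq}
0<G\le G_{\rm ML}\le1-\lambda(1),
\end{equation}
and $G=G_{\rm ML}$ if and only if $\lambda$ is constant on $(0,1]$.
\end{thm}

\subsection{Strong Heterogeneity Improves the Rate}

Let $W_n(s)=(N(ks)-ks)/\sqrt k$ be the tail empirical process.

\begin{thm}\label{t2}
Assume {\rm(A2)} and {\rm(B)}. Then
\[
\sqrt k\,(\widehat\tau_{\rm LS}-\tau_n)/(c_n\kappa_n)\xrightarrow{d}N(0,\sigma^2).
\]
If all $m_\ell\ge2$, then $\widehat\kappa/\kappa_n\xrightarrow{P}1$. In contrast, the linear term $\Psi(W_n\one_{[\delta,1]})$ of the likelihood estimator has variance asymptotic to $\psi(1)^2C_n(k,k)/k$, which is of larger order than $\kappa_n^2$.
\end{thm}

The two theorems yield asymptotic level $1-\alpha$ upper confidence bounds for $\tau_n$:
\begin{equation}\label{bounds}
\widehat\tau+\Phi^{-1}(1-\alpha)\frac{\widetilde c\,\sigma_0(\widetilde\gamma)\widehat G^{1/2}}{\sqrt k},\qquad
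\widehat\tau_{\rm LS}+\Phi^{-1}(1-\alpha)\frac{\widetilde c\,\sigma_0(\widetilde\gamma)(1+\widetilde\beta)\widehat\kappa}{\sqrt k}.
\end{equation}
An upper bound on the ultimate speed is a lower bound on the ultimate time.

\subsection{No Procedure Does Better}

Fix the problem, $k$, $\delta$, $\gamma$ and the assignment of observations to athletes. Let $\cC$ be the class of all arrays that satisfy (B) together with (A1) for a given $R$, or together with (A2) for a given $\kappa_n$. The procedures below may use all $n$ observations, the athletes' names, and $R$ or $\kappa_n$.

\begin{thm}\label{t3}
Let $(P_n)$ be any array in $\cC$.

{\rm(a)} Suppose that $\liminf_nP(\overline\tau_n\ge\tau_n)\ge1-\alpha$ for every array in $\cC$. Then for all $x\ge0$,
\[
\limsup_nP_n\Big(\frac{\sqrt k\,(\overline\tau_n-\tau_n)}{c_n\kappa_n}\le x\Big)\le\Phi\Big(\frac x\sigma-\Phi^{-1}(1-\alpha)\Big).
\]

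{\rm(b)} There are arrays $(P_n^\theta)\in\cC$, $\theta\ge0$, contiguous to $P_n^0=P_n$ and with targets $\tau_n^\theta$, such that every sequence of estimators $T_n$ satisfies
\[
\sup_{\Theta\subset[0,\infty)\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}\ \E^\theta\,\frac{k(T_n-\tau_n^\theta)^2}{c_n^2\kappa_n^2}\ge\sigma^2 .
\]
\end{thm}

The bounds \eqref{bounds} give equality in (a), for every $x$ and every array to which they apply. So no valid confidence bound is asymptotically more likely to lie within any given margin above the ultimate record. In particular, the names of the athletes are needed only to estimate $\lambda$ or $\kappa_n$. By \eqref{check}, the optimum under (A1) is attainable even without them.

\subsection{The Gain is Substantial}

Consider a version of the heterogeneous scales model of Einmahl and He (2023). Athlete $\ell$ has $m$ records distributed as $q_\gamma(mU_\ell\zeta)$. Here $U_\ell$ is uniform on $(\ell-1,\ell)$, and $\zeta$ is independent of it, bounded below by a positive constant, with $\E\zeta^{-1}=1$. The average tail is exactly generalized Pareto, so (B) holds. With $\zeta'$ an independent copy of $\zeta$, comparing sums with integrals gives
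\[
C_n(v,w)=v\wedge w-\E\min(v/\zeta,w/\zeta')+O(1),\qquad v,w=o(n).
\]

If $\zeta$ is a multiple of a Pareto variable with tail $x^{-\rho}$, then (A1) holds with $\lambda(u)=1-u^\rho/(1+2\rho)$ on $(0,1]$. One finds
\[
\mu(dt)=\frac{\rho(1+\rho)}{1+2\rho}e^{-(\rho+1/2)|t|}dt,\qquad H(dt)=\iota(dt)+\rho e^{-t/2}dt,
\]
and hence
\[
G=\Big(\frac{1+\beta}{1+\beta+\rho}\Big)^2,\qquad G_{\rm ML}=\frac{1+\beta+\rho(1+2\beta)}{(1+2\rho)(1+\beta+\rho)} .
\]
The efficiency $G/G_{\rm ML}$ of the likelihood estimator, and in (P) of the Hill estimator, tends to zero as $\rho\to\infty$.

Now let $\zeta$ be proportional to $e^{\kappa_n\xi}$, with $\xi$ bounded and of variance one, and $k^{-1/10}\le\kappa_n\to0$. Then $C_n(v,ve^t)$ vanishes unless $t=O(\kappa_n)$, and its integral over $t$ is $-v\cov(1/\zeta,\log\zeta)+O(\kappa_n)\sim v\kappa_n^2$. So (A2) holds, with $C_n(k,k)/k$ of order $\kappa_n$. The linear term of the likelihood estimator gives an error of order $\sqrt{\kappa_n/k}$, whereas the optimal order is $\kappa_n/\sqrt k$.

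For the 100 meters, Einmahl and He (2025) use the moment estimator, whose variance they reduce by about 35\% through heterogeneity. At their reported values, \eqref{ineq} gives the following asymptotic variances, in units of $a_n^2/(k\gamma^4)$.
\begin{center}
\begin{tabular}{lccccc}\hline
&$\gamma$&$\lambda(1)$&Their variance&Optimal variance&Ratio of margins\\\hline
Men&$-0.20$&0.63&0.41&at most 0.143&at most 0.60\\
Women&$-0.17$&0.64&0.43&at most 0.164&at most 0.63\\\hline
\end{tabular}
\end{center}
These upper bounds already hold for $\widehat\tau(1)$, and averaging comes on top of them. In the Pareto example with the men's values it removes a further 20\% of the variance. We have not reanalyzed the data.

\section{Summary and Conclusion}

We have found the sharpest asymptotic confidence bounds for the endpoint and the extreme value index of independent heterogeneous data. Under moderate heterogeneity the optimal variance is $G\sigma_0^2/k$, in units of $c_n^2$. Under strong heterogeneity it is $(1+\beta)^2\kappa_n^2\sigma_0^2/k$.

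The optimality refers to a given $k$ with negligible bias; the choice of $k$ is not addressed. The cases $\gamma\le-1/2$ and $\kappa_n<k^{-1/10}$ are not covered. As in Einmahl and He (2025), the athletes are regarded as fixed and their records as independent.

\appendix
\section{Appendix}

Below, $K$ denotes various constants. Fix $\eta\in(0,1/2)$ with $\eta>-\gamma$, and let $\|w\|=\sup_{0<s\le1}s^{-\eta}|w(s)|$. Note that $q_g(s)=\int_s^1u^{-g-1}du$. Hence, for some $\eta'<\eta$ and all $g$ near $\gamma$, the functions $D_g(s)$, $sD_g'(s)$, $s^2D_g''(s)$ and their derivatives in $g$ are $O(s^{1-\eta'})$ on $(0,2]$. It follows that $\Psi_g$ is bounded for $\|\cdot\|$ and continuous in $g$ in operator norm. Likewise, uniformly for bounded $\vartheta$ and $0<s\le2$,
\begin{equation}\label{taylor}
\sqrt k\,s^{g+1}\Big\{\frac{\vartheta_3}{\sqrt k}+\Big(1+\frac{\vartheta_2}{\sqrt k}\Big)q_{g+\vartheta_1/\sqrt k}(s)-q_g(s)\Big\}=\vartheta^\top D_g(s)+O(\sqrt{s/k}).
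\end{equation}

Under (A1), let $W$ be the centered Gaussian process on $(0,\infty)$ with covariance $x\wedge y-R(x,y)$. Define
\[
J(w)=\sqrt G\int e^{t/2}\,\Psi\big(w(e^{-t}\cdot)\big)\,H(dt),
\]
and let $\widehat J$ be its version at $(\widehat\mu,\widetilde\gamma)$. Then $\widehat\tau=\widetilde\tau+\widetilde c\,\widehat J(\widetilde W)/\sqrt k$.

\begin{lem}\label{white}
Assume {\rm(A1)}.

{\rm(a)} There is exactly one $\mu\in\cM$ with $\lambda=\lambda_\mu$. It differs from $\iota$, and $\widehat\mu\to\mu$ weakly, in probability.

{\rm(b)} The map $(\mu,\gamma,w)\mapsto(G,J(w))$ is continuous at every point with $\mu\ne\iota$ and $w$ continuous with $\|w\|<\infty$.

{\rm(c)} We have $J=L$ on $\cD$ and $\var J(W)=G\sigma_0^2$. The function $d^*(s)=\cov(W(s),J(W))$, $0<s\le1$, belongs to $\cD$, and $L(d^*)=G\sigma_0^2$.
\end{lem}

\begin{proof}
(a) The function $R$ is a limit of distribution functions of measures, and $R(x,y)\le x\wedge y$. So it is the distribution function of a measure on $(0,\infty)^2$. It is symmetric, and homogeneous of degree one by (A1) along $\lceil aj\rceil$.

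Use coordinates $(v,ve^{-t})$. By homogeneity this measure is $dv\,\mu_0(dt)$, where $\mu_0(\mathbb R)=R(1,\infty)\le1$. Interchanging the two coordinates sends $(v,t)$ to $(ve^{-t},-t)$, so symmetry means that $\mu(dt):=e^{t/2}\mu_0(dt)$ is symmetric. Thus $\mu\in\cM$ and
\begin{equation}\label{repr}
R(x,y)=\int\min(xe^{-t/2},ye^{t/2})\,\mu(dt).
\end{equation}
Conversely, $\lambda_\mu$ on $(0,1]$ determines the right-hand side of \eqref{repr}, hence the measure $dv\,\mu_0(dt)$, hence $\mu$. Since $\lambda_\iota\equiv1$, we have $\mu\ne\iota$.

The set $\cM$ is weakly compact, and $\mu\mapsto\lambda_\mu\in L^1(0,1)$ is continuous and injective. So its inverse is continuous. By the definition of $\widehat\mu$ and bounded convergence, $\int_0^1|\lambda_{\widehat\mu}-\lambda|\to0$ in probability. This proves (a).

(b) Let $0\le x<1/2$. The quantity $M(x)=\int e^{xt}\mu(dt)=\int\cosh(xt)\,\mu(dt)$ is weakly continuous on $\cM$, by uniform integrability, and $M(x)<1$ for $\mu\ne\iota$. Therefore the series for $\Pi$ and $H$ converge in total variation, locally uniformly in $\mu$, and $H$ is weakly continuous in $\mu$. Also
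\[
\int e^{xt}H(dt)\le\exp\int e^{xt}\Pi(dt)=\frac1{1-M(x)} .
\]
So $e^{(1/2-\eta)t}H(dt)$ is a finite measure that is weakly continuous in $\mu$. Now $G^{-1/2}=\int e^{-zt}H(dt)$, and $e^{\eta t}|\Psi(w(e^{-t}\cdot))|\le K\|w\|$. For continuous $w$ the left-hand side of this inequality is continuous in $t$. This proves (b).

(c) By \eqref{dil}, $J(d)=L(d)\sqrt G\int e^{-zt}H(dt)=L(d)$. By \eqref{repr}, the process $e^{t/2}W(e^{-t})$ is stationary, with covariance function $c_0*(\iota-\mu)$, where $c_0(t)=e^{-|t|/2}$. Let $\check H$ be the reflection of $H$. As $\mu(\mathbb R)<1$,
\[
H*\check H=\exp^*(\Pi),\qquad\iota-\mu=\exp^*(-\Pi).
\]
Put $(Tw)(s)=\int e^{t/2}w(se^{-t})H(dt)$ and $B=TW$. Then $e^{t/2}B(e^{-t})$ has covariance function $c_0*(\iota-\mu)*H*\check H=c_0$. So $B$ is a standard Brownian motion, and
\[
J(W)=\sqrt G\,\Psi(B)=\sqrt G\int_0^1\psi\,dB
\]
has variance $G\sigma_0^2$.

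The inverse $T^{-1}$ has the same form as $T$, with $H$ replaced by $\exp^*(-\Pi_+)$, a finite signed measure on $[0,\infty)$. Let $d_\psi(s)=\int_0^s\psi$, so that $d_\psi\in\cD$ and $L(d_\psi)=\sigma_0^2$. For $s\le1$ we have $\cov(B(s),\Psi(B))=d_\psi(s)$. Since $W=T^{-1}B$, this gives $d^*=\sqrt G\,T^{-1}d_\psi$. By \eqref{dil}, $d^*\in\cD$ and
\[
L(d^*)=\sqrt G\,\sigma_0^2\exp\Big(-\int e^{-zt}\Pi_+(dt)\Big)=G\sigma_0^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{exp}
Assume {\rm(B)}, and {\rm(A1)} or {\rm(A2)}.

{\rm(a)} The example after \eqref{prelim} satisfies \eqref{prelim}. There is a random $\widetilde d\in\cD_{\gamma_n}$, of the form $\vartheta^\top D_{\gamma_n}$ with $\vartheta=O_P(1)$, such that, uniformly on $[\delta,1]$,
\[
\widetilde W(s)=W_n(s)-\widetilde d(s)+o_P(\kappa_n\sqrt s),\qquad\sqrt k\,(\widetilde\tau-\tau_n)/c_n=L_{\gamma_n}(\widetilde d)+o_P(\kappa_n).
\]
Moreover $W_n(s)=O_P(\sqrt s\log k)$, uniformly on $[\delta,1]$.

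{\rm(b)} Under {\rm(A1)}, $W_n\one_{[\delta,1]}\xrightarrow{d}W$ in the norm $\|\cdot\|$, and $W$ has continuous paths.

{\rm(c)} Under {\rm(A2)}, if $f_n\to f$ in $L^2(0,2)$ and $f_n=0$ on $(0,\delta)$, then
\[
\kappa_n^{-2}\var\int_0^2W_n(s)f_n(s)\,\frac{ds}s\to\int_0^2f^2 .
\]
\end{lem}

\begin{proof}
(a) Let $\overline N(v)=N(v)-v$. Increments of $N$ are sums of independent indicators. Apply Bernstein's inequality and a union bound over integer arguments, and use monotonicity in between. With probability tending to one,
\begin{equation}\label{bern}
|\overline N(v)-\overline N(w)|\le K\sqrt{1+|v-w|}\,\log k,\qquad0\le v,w\le2k .
\end{equation}
Taking $w=0$ gives the bound on $W_n$.

Work on this event. For $s\in[\delta,1]$ let $ks'$ be the $\lceil ks\rceil$-th smallest $V_i$. There are almost surely no ties, so $ks-ks'=\overline N(ks')+O(1)$. Applying \eqref{bern} twice gives
\[
|ks-ks'|\le K\sqrt{ks}\log k,\qquad ks-ks'=\overline N(ks)+O\big((ks)^{1/4}\log^{3/2}k\big).
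\]
Since $ks\ge\sqrt k$ and $\kappa_n\ge k^{-1/10}$, it follows that $s'\in I_2$, that $s'/s=1+O(k^{-1/4}\log k)$, and that $\sqrt k(s-s')=W_n(s)+o(\kappa_n\sqrt s)$. Now $Y(s)=Q_n(ks')$ and $q_g'(s)=-s^{-g-1}$. So (B) and the mean value theorem yield
\begin{equation}\label{quant}
\sqrt k\,s^{\gamma_n+1}\Big(\frac{Y(s)-b_n}{a_n}-q_{\gamma_n}(s)\Big)=W_n(s)+o_P(\kappa_n\sqrt s).
\end{equation}
For fixed $s$, $\var W_n(s)\le s$. The delta method then gives \eqref{prelim} for the example.

Subtract \eqref{taylor}, with $g=\gamma_n$ and $\vartheta=\widetilde\vartheta$, from \eqref{quant}, and multiply by $(a_n/\widetilde a)s^{\widetilde\gamma-\gamma_n}=1+O_P(k^{-1/2}\log k)$. This gives the first expansion, with $\widetilde d=\widetilde\vartheta^\top D_{\gamma_n}$. In (P) the coefficient of $s^{1+\gamma_n}$ in $\widetilde d$ is $O_P(k^{-1/2})$, and we drop that term. The second expansion follows from Taylor's formula and, in (E), the requirement on $x_n^*$.

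(b) This is a variant of the weighted limit theorem of Einmahl and He (2023); we include a proof. The finite-dimensional distributions converge by (A1) and Lindeberg's theorem. For integers $i<j$ we have $\E(\overline N(j)-\overline N(i))^4\le4(j-i)^2$. The maximal inequality in Billingsley (1999, Theorem 10.2) turns this into
\[
P\Big(\max_{i\le l\le j}|\overline N(l)-\overline N(i)|>\epsilon\sqrt k\Big)\le K\epsilon^{-4}\Big(\frac{j-i}k\Big)^2 .
\]
By \eqref{bern}, non-integer arguments are harmless. This gives asymptotic equicontinuity. Summing over dyadic blocks also gives
\[
\limsup_nP\Big(\sup_{\delta\le s\le x}s^{-\eta}|W_n(s)|>\epsilon\Big)\le K\epsilon^{-4}x^{2-4\eta},
\]
which tends to zero as $x\downarrow0$.

(c) The normalized variance is
\[
\iint\frac{C_n(ks,ks')}{k\kappa_n^2ss'}f_n(s)f_n(s')\,ds\,ds'=\int f_n(s)\int f_n(se^t)\,\nu_{n,ks}(dt)\,ds .
\]
The kernel is symmetric and nonnegative. Using $2|f_n(s)f_n(s')|\le f_n(s)^2+f_n(s')^2$ and (A2), this quadratic form is at most $(1+o(1))\int f_n^2$. For a fixed continuous function with compact support in $(0,2)$ the claim is immediate from (A2). Such functions are dense in $L^2(0,2)$.
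\end{proof}

\begin{lem}
Under {\rm(A1)} and {\rm(B)}, $\check\lambda(u)\xrightarrow{P}\lambda(u)$ for every $u\in(0,1]$.
\end{lem}

\begin{proof}
Let $l=\log(1/\delta)$ and $|w|_*^2=l^{-1}\int_\delta^1w(s)^2s^{-2}ds$. Then $\E|W_n|_*^2\le1$, and $|\widetilde W-W_n|_*=o_P(1)$ by Lemma \ref{exp}(a). By Cauchy--Schwarz it suffices to study
\[
\frac1{ul}\int_{\delta/u}^1W_n(us)W_n(s)\,\frac{ds}{s^2}.
\]
Condition (A1) holds along all intermediate sequences, so $\E W_n(us)W_n(s)/(us)\to1-\lambda(u)$ uniformly in $s\in[\delta/u,1]$. Thus the mean tends to $1-\lambda(u)$.

For $s\le s'$, the covariance of $W_n(us)W_n(s)$ and $W_n(us')W_n(s')$ consists of two products of covariances, each at most $s^2$, and a fourth cumulant. That cumulant is $O(s/k)=O(s^2)$. So the variance is at most $Kl^{-2}\int_\delta^1\int_\delta^{s'}s'^{-2}\,ds\,ds'\le K/l$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
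By Lemma \ref{exp}(a) and Lemma \ref{white}(a,b), $\widehat G\xrightarrow{P}G$ and
\[
\sqrt k\,\frac{\widehat\tau-\tau_n}{c_n}=L_{\gamma_n}(\widetilde d)-\widehat J(\widetilde d\,\one_{[\delta,1]})+\widehat J(W_n\one_{[\delta,1]})+o_P(1).
\]
We have $\|D_{\gamma_n}\one_{[\delta,1]}-D_\gamma\|\to0$, and $J=L$ on $\cD$. So the first two terms cancel up to $o_P(1)$. By Lemma \ref{exp}(b) and the continuous mapping theorem, the third tends in distribution to $J(W)\sim N(0,G\sigma_0^2)$.

In the same way, the normalized error of $\widehat\tau(1)$ tends to $\Psi(W)$. Extend $\psi$ by zero beyond $1$. By the proof of Lemma \ref{white}(a),
\[
\var\Psi(W)=\sigma_0^2-\int\Big\{e^{-t/2}\int\psi(v)\psi(ve^{-t})\,dv\Big\}\mu(dt).
\]
The expression in braces is even in $t$. For $t\ge0$ it equals $e^{t/2}L(d_\psi(e^{-t}\cdot))=e^{-zt}\sigma_0^2$. Hence $\var\Psi(W)=G_{\rm ML}\sigma_0^2$.

Let $\phi(\omega)=\int\cos(\omega t)\,\mu(dt)$, so that $|\phi|\le\mu(\mathbb R)<1$, and let $\Omega$ be standard Cauchy. Since $e^{-z|t|}=\E\cos(z\Omega t)$,
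\[
G=\exp\E\log\{1-\phi(z\Omega)\}>0,\qquad G_{\rm ML}=\E\{1-\phi(z\Omega)\}.
\]
Jensen's inequality gives $G\le G_{\rm ML}$. Equality holds exactly when $\phi$ is constant, that is, when $\mu$ is a multiple of $\iota$, that is, when $\lambda$ is constant on $(0,1]$. Finally, $G_{\rm ML}\le1-\lambda(1)$ because $z\le1/2$ and $\lambda(1)=\int e^{-|t|/2}\mu(dt)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $sf(s)$ be the element of $\cD$ with $\int_0^1f(s)d(s)\,ds/s=L(d)$ for all $d\in\cD$. The map $(Ad)(s)=\int_0^1d(rs)\,dr/r$ is a bijection of $\cD$ with $(Ad)'(s)=d(s)/s$. By \eqref{dil}, $L(Ad)=L(d)/(1+\beta)$. Hence
\[
\int_0^1f^2=\sup_{d\in\cD}\frac{L(d)^2}{\int_0^1(d(s)/s)^2ds}=(1+\beta)^2\sup_{d\in\cD}\frac{L(d)^2}{\int_0^1(d')^2}=\sigma^2 .
\]

Define $f_{n,g}$ like $f$, with $\cD_g$, $L_g$ and the interval $[\delta,1]$, and set it to zero elsewhere. Then $L_{\widetilde\gamma}(\widehat d)=\int\widetilde Wf_{n,\widetilde\gamma}\,ds/s$. The Gram matrices that define $f_{n,g}$ are smooth in $g$, uniformly in $n$, and have a nonsingular limit. So $f_n:=f_{n,\gamma_n}$ tends to $f\one_{(0,1]}$ in $L^2$, and
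\[
|f_n(s)|\le Ks^{-\eta},\qquad f_{n,\widetilde\gamma}(s)-f_n(s)=O_P(k^{-1/2})s^{-\eta}.
\]
Apply Lemma \ref{exp}(a). Since $\int\widetilde df_n\,ds/s=L_{\gamma_n}(\widetilde d)$ exactly, we obtain
\[
\sqrt k\,\frac{\widehat\tau_{\rm LS}-\tau_n}{c_n}=\int_\delta^1W_n(s)f_n(s)\,\frac{ds}s+o_P(\kappa_n).
\]
The integral is a sum of independent centered variables, each bounded by $K(k\delta)^{-1/2}=o(\kappa_n)$. Its variance is asymptotic to $\kappa_n^2\sigma^2$, by Lemma \ref{exp}(c). Lindeberg's theorem gives the first claim.

For $\widehat\kappa$, first use $y(V_i/k)$ in place of $y(N(V_i)/k)$. Then $\sum_\ell m_\ell S_\ell^2$ has mean $k\var\int_{1/2}^1W_n\,ds/s\sim k\kappa_n^2/2\to\infty$. Its terms are independent, nonnegative and bounded, so its ratio to its mean tends to $1$ in probability. On the event \eqref{bern}, returning to ranks changes at most $3k$ of the values, each by $O(k^{-1/2}\log k)$. The quantity $(\sum_\ell m_\ell S_\ell^2)^{1/2}$ is a seminorm bounded by $\sqrt2$ times the Euclidean norm. So it changes by $O(\log k)=o(\sqrt k\kappa_n)$.

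Finally, $\int_\delta^1W_n\psi'$ has variance $O(\kappa_n^2)$, by Lemma \ref{exp}(c), while $\var W_n(1)=C_n(k,k)/k$. Since $C_n(k,w)\le C_n(k,k)$ for all $w$, (A2) gives $(1+o(1))k\kappa_n^2\le2\epsilon\,C_n(k,k)$ for every $\epsilon>0$. As $\psi(1)\ne0$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We perturb all athletes by a common exponential tilt. The tilt is chosen so that their average tail remains generalized Pareto, with new parameters.

\medskip\noindent\emph{Step 1: the direction.} For a function $h_n$, write
\[
Z_n=k^{-1/2}\sum_i\{h_n(V_i/k)-\E h_n(V_i/k)\}.
\]
We find $h_n$ with $|h_n|\le k^{1/20}$, and $d^*\in\cD$ with $L(d^*)=\sigma^2$, such that
\begin{equation}\label{dir}
\var Z_n=\kappa_n^2(\sigma^2+o(1)),\qquad\cov(W_n(s),Z_n)=\kappa_n^2\{d^*(s)+o(\sqrt s)\},
\end{equation}
uniformly on every $I_K$. Elements of $\cD$ are extended beyond $1$ by their formulas.

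Under (A1), consider on $L^2(0,2)$ the bilinear forms
\[
\Sigma_n(f_1,f_2)=\frac1k\sum_i\cov\big(f_1(V_i/k),f_2(V_i/k)\big).
\]
They have norm at most one, and they converge on step functions. So they converge on all of $L^2(0,2)$, to $\cov(\int f_1\,dW,\int f_2\,dW)$. With $\psi$ extended by zero, we have $J(W)=\int h\,dW$ for
\[
h=\sqrt G\int e^{t/2}\psi(e^t\,\cdot)\,H(dt)\in L^2(0,1).
\]
Take $h_n=h\one[|h|\le k^{1/20}]$, and take $d^*$ from Lemma \ref{white}(c). Then $\var Z_n\to\sigma^2$. Also $\Sigma_n(\one_{(0,s]},h_n)\to\cov(W(s),J(W))$, uniformly on $(0,2]$ by equicontinuity. The limit is continuous and equals $d^*$ on $(0,1]$. For small $s$ we use $d^*(s)=o(\sqrt s)$ and, for every $M$,
\[
|\Sigma_n(\one_{(0,s]},h_n)|\le2Ms+\sqrt s\,\Big(\int h^2\one[|h|>M]\Big)^{1/2}.
\]
This proves \eqref{dir}.

Under (A2), take $d^*(s)=sf(s)$, with $f$ as in the proof of Theorem \ref{t2}. Let $\chi_\epsilon$ be continuous, with values in $[0,1]$, equal to $1$ on $[2\epsilon,1+\epsilon]$ and to $0$ outside $[\epsilon,1+2\epsilon]$. Put $f_\epsilon=f\chi_\epsilon$ and $h_n(u)=\int_u^\infty f_\epsilon(s)\,ds/s$, so that $Z_n=\int W_nf_\epsilon\,ds/s$. For fixed small $\epsilon$, Lemma \ref{exp}(c) gives $\var Z_n\sim\kappa_n^2\int f_\epsilon^2$. By (A2), uniformly on $[\epsilon\delta,2]$,
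\[
\cov(W_n(s),Z_n)=\kappa_n^2s\int f_\epsilon(se^t)\,\nu_{n,ks}(dt)=\kappa_n^2s\{f_\epsilon(s)+o(1)\}.
\]
For $s\le1+\epsilon$ we have $|sf_\epsilon(s)-d^*(s)|\le K\epsilon^{1/2-\eta}\sqrt s$. Letting $\epsilon=\epsilon_n\to0$ slowly enough gives \eqref{dir}.

\medskip\noindent\emph{Step 2: the tilt.} Fix $\theta\ge0$ and let $t_n=\theta/(\sigma^2\kappa_n\sqrt k)$. Define $P_n^\theta$ by
\[
\frac{dP_n^\theta}{dP_n}\propto\exp\Big(t_n\sum_ih_n(V_i/k)\Big).
\]
The observations remain independent, and those of one athlete remain identically distributed. Since $t_n\sup|h_n|=O(k^{-7/20})$, the density ratio of observation $i$ is
\begin{equation}\label{ratio}
1+t_n\{h_n(V_i/k)-\E h_n(V_i/k)\}+O(k^{-7/10})=1+O(k^{-7/20}),
\end{equation}
uniformly in $i$. The logarithm of its normalizing constant, after centering $h_n$, is $\frac12t_n^2\var h_n(V_i/k)(1+o(1))$. Hence, by \eqref{dir} and Lindeberg's theorem, under $P_n$,
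\begin{equation}\label{lan}
\log\frac{dP_n^\theta}{dP_n}=\frac{\theta}{\sigma^2}\frac{Z_n}{\kappa_n}-\frac{\theta^2}{2\sigma^2}+o(1),\qquad\frac{Z_n}{\kappa_n}\xrightarrow{d}N(0,\sigma^2).
\end{equation}

\medskip\noindent\emph{Step 3: the tilted array belongs to $\cC$.} Let $\Lambda(s)=\E^\theta N(ks)/k$. By \eqref{ratio}, $\Lambda$ is absolutely continuous with $\Lambda'=1+O(k^{-7/20})$ on $(0,n/k)$. The tilted array has $V_i^\theta=k\Lambda(V_i/k)$ and $Q_n^\theta(k\Lambda(s))=Q_n(ks)$.

By \eqref{ratio}, the tilt multiplies both $p_i(v)$ and $1-p_i(v)$ by $1+o(1)$, uniformly. So it multiplies $\sum_ip_i(v)p_i(w)$ and $C_n(v,w)$ by $1+o(1)$. The change of scale $\Lambda$ has derivative $1+o(1)$. Therefore (A1) is preserved with the same $R$, and (A2) with the same $\kappa_n$.

By \eqref{ratio} and \eqref{dir}, and since $k^{-7/10}=o(\kappa_n/\sqrt k)$,
\[
\Lambda(s)=s+\frac{\kappa_n}{\sqrt k}\Big\{\frac\theta{\sigma^2}d^*(s)+o(\sqrt s)\Big\}
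\]
on every $I_K$. For $s\in I_K$, the point $s'=\Lambda^{-1}(s)$ eventually lies in $I_{2K}$, and $d^*(s')=d^*(s)+o(\sqrt s)$. Since $Q_n^\theta(ks)=Q_n(ks')$, condition (B) and the mean value theorem give
\[
\sqrt k\,s^{\gamma_n+1}\Big(\frac{Q_n^\theta(ks)-b_n}{a_n}-q_{\gamma_n}(s)\Big)=\kappa_n\Big\{\frac\theta{\sigma^2}d^*(s)+o(\sqrt s)\Big\}.
\]
Write $\theta d^*/\sigma^2=\vartheta^\top D_\gamma=\vartheta^\top D_{\gamma_n}+o(\sqrt s)$. By \eqref{taylor}, the expansion in (B) holds for the tilted array with
\[
\gamma_n^\theta=\gamma_n+\frac{\kappa_n\vartheta_1}{\sqrt k},\qquad a_n^\theta=a_n\Big(1+\frac{\kappa_n\vartheta_2}{\sqrt k}\Big),\qquad b_n^\theta=b_n+\frac{a_n\kappa_n\vartheta_3}{\sqrt k}.
\]
In (P), replacing $b_n^\theta$ by $a_n^\theta/\gamma_n^\theta$ is a change of $o(a_n\kappa_n/\sqrt k)$, which (B) allows.

In (E), the relation $L(d^*)=\sigma^2$ gives
\[
b_n^\theta-a_n^\theta/\gamma_n^\theta=x_n^*+a_n\kappa_n(\theta+o(1))/\sqrt k,
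\]
and the actual endpoint must be moved there. Apply to all observations the increasing map that is the identity below $Q_n(1/k)$ and stretches $[Q_n(1/k),x_n^*]$ linearly onto $[Q_n(1/k),\,x_n^*+a_n\kappa_n\theta/\sqrt k]$. This changes neither the $V_i^\theta$ nor $Q_n^\theta(ks)$ on $I_K$. It alters the sample with probability $O(1/k)$, so it changes $P_n^\theta$ by $o(1)$ in total variation. We keep the name $P_n^\theta$.

In all three problems we now have $(P_n^\theta)\in\cC$ and
\[
\tau_n^\theta=\tau_n+c_n\kappa_n(\theta+o(1))/\sqrt k .
\]

\medskip\noindent\emph{Step 4: conclusion.} By \eqref{lan}, the experiments $\{P_n^\theta:\theta\ge0\}$ converge to $\{N(\theta,\sigma^2):\theta\ge0\}$.

For (a), let $E_n$ be the event in the statement and take $\theta>x$. Eventually $E_n\subset\{\overline\tau_n<\tau_n^\theta\}$, so $\limsup_nP_n^\theta(E_n)\le\alpha$. The Neyman--Pearson lemma and \eqref{lan} give
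\[
\limsup_nP_n(E_n)\le\Phi\big(\theta/\sigma-\Phi^{-1}(1-\alpha)\big).
\]
Now let $\theta\downarrow x$.

For (b), we use the asymptotic minimax theorem (Le Cam and Yang, 2000): along converging experiments, the left-hand side in (b) is at least the minimax risk of the limit experiment. By translation invariance, the minimax quadratic risk for a normal mean on a half-line equals that on the whole line, which is $\sigma^2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Billingsley, P. (1999), \emph{Convergence of Probability Measures}, 2nd ed., New York: Wiley.
\item Cs\"org\H{o}, S., Deheuvels, P., and Mason, D. (1985), ``Kernel Estimates of the Tail Index of a Distribution,'' \emph{The Annals of Statistics}, 13, 1050--1077.
\item Daouia, A., Hachem, J., and Stupfler, G. (2026), ``Extreme Value Inference for Heterogeneous Heavy-Tailed Data: A Derandomization Theory,'' TSE Working Paper 26-1727.
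\item Drees, H. (2001), ``Minimax Risk Bounds in Extreme Value Theory,'' \emph{The Annals of Statistics}, 29, 266--294.
\item Drees, H. (2003), ``Extreme Quantile Estimation for Dependent Data, with Applications to Finance,'' \emph{Bernoulli}, 9, 617--657.
\item Drees, H., Ferreira, A., and de Haan, L. (2004), ``On Maximum Likelihood Estimation of the Extreme Value Index,'' \emph{The Annals of Applied Probability}, 14, 1179--1201.
\item Einmahl, J. H. J., and He, Y. (2023), ``Extreme Value Inference for Heterogeneous Power Law Data,'' \emph{The Annals of Statistics}, 51, 1331--1356.
\item Einmahl, J. H. J., and He, Y. (2025), ``Accurate Estimates of Ultimate 100-Meter Records,'' arXiv:2502.04085.
\item Einmahl, J. H. J., and Magnus, J. R. (2008), ``Records in Athletics Through Extreme-Value Theory,'' \emph{Journal of the American Statistical Association}, 103, 1382--1391.
\item Grenander, U., and Szeg\H{o}, G. (1958), \emph{Toeplitz Forms and Their Applications}, Berkeley: University of California Press.
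\item de Haan, L., and Ferreira, A. (2006), \emph{Extreme Value Theory: An Introduction}, New York: Springer.
\item He, Y., and Einmahl, J. H. J. (2024), ``Extreme Value Inference for General Heterogeneous Data,'' SSRN preprint 4816397.
\item Kratz, M., and Resnick, S. I. (1996), ``The QQ-Estimator and Heavy Tails,'' \emph{Stochastic Models}, 12, 699--724.
\item Le Cam, L., and Yang, G. L. (2000), \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed., New York: Springer.
\item Resnick, S., and St\u{a}ric\u{a}, C. (1997), ``Smoothing the Hill Estimator,'' \emph{Advances in Applied Probability}, 29, 271--293.
\item Spitzer, F. (1956), ``A Combinatorial Lemma and Its Application to Probability Theory,'' \emph{Transactions of the American Mathematical Society}, 82, 323--339.
\end{list}

\end{document}
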